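# A Short Proof of Local Convergence for Shadow-Price Learning with Identified Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and McGough state that shadow-price learning with a projection facility converges almost surely in a linear-quadratic problem. I give a direct proof that uses no differential equation and no stochastic approximation theorem. It assumes the usual regulator conditions, a stable and nondegenerate optimal state process, i.i.d. shocks with finite variance, and a facility that keeps beliefs near the truth. All estimates converge if the control's effect on the state is known, or if it is estimated and the control has independent trembles. If it is estimated without trembles, the shadow-price estimates converge whenever the transition estimates are consistent. Two examples show that this last proviso cannot be dropped.

## Outline

- Introduction
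- Literature on convergence of least-squares learning
- Shadow-price learning
- Learning to optimize in the LQ problem
- Examples: learning without identification
- Conclusions

## 1. Introduction

- A shadow-price (SP) learner runs two regressions. One estimates the transition matrices $(A,B)$. The other estimates the matrix $H$ that maps states to shadow prices.

- Theorem 2 of Evans and McGough (2013) says that, in a linear-quadratic (LQ) problem with a suitable projection facility, $(H_t,A_t,B_t)$ converges almost surely to the correct value $(\bar H,A,B)$. Their argument shows that an associated differential equation is locally stable. Stochastic approximation theory then transfers this stability to the random recursion.

- I sum the least-squares recursion instead. Up to small terms, the current error in $H$ is an average of past errors, each contracted by the discount factor. This one inequality shows both that the facility stops acting and that the error vanishes. The only probabilistic inputs are the ergodic theorem and the convergence of $L^2$-bounded martingales.

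- **The statement needs one correction.** The 2013 recursion regresses next period's state on the state and the control, although the control is a linear function of the state. Section 5 shows that the claimed convergence can then fail. Under the standard assumptions listed in Section 4, I prove the whole conclusion when $B$ is known, and also when $B$ is estimated and the control has arbitrarily small i.i.d. trembles. For the unaltered recursion I prove that the limiting error in $H_t$ is at most a constant times the limiting error in $(A_t,B_t)$.

## 2. Literature on convergence of least-squares learning

- Evans and McGough (2013 presentation; 2018 working paper). The learning rule and the theorem are theirs, and theirs is the only earlier proof I know. The presentation does not list its "standard assumptions." As I recall it, the working paper uses conditions like Assumptions 1 and 2 below and treats $B$ as known. I claim no novelty for either choice, and I use none of its results.

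- Ljung (IEEE TAC, 1977) and Marcet and Sargent (JET, 1989). These papers develop the differential equation method and apply it to self-referential learning. The facility that sends escaping estimates back to an inner set comes from this work.

- Bray and Savin (Econometrica, 1986), Zenner (1995) and Christopeit and Massmann (EJS, 2019). These give direct convergence arguments for linear models with forecast feedback.

- Walk and Zsidó (JMAA, 1989) and Kouritzin (IEEE TIT, 1996). They analyze linear recursions path by path, using averages of the data. I borrow that approach and the use of summation by parts. Here the recursion is nonlinear, the regressors depend on beliefs, and estimates are sometimes reset.

- Lancaster and Rodman (1995). The identity in Lemma 1 is a form of the classical formula for the difference between two values of the Riccati map.

- Campi and Kumar (SICON, 1998) and Liu (2026). Failure of identification under feedback is well known in adaptive control. Liu proves that least squares nevertheless identifies a class of minimum-variance regulators. He also notes that a zero control freezes the estimate of its coefficient, which is the mechanism of Example 2.

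## 3. Shadow-price learning

The agent faces the problem

$$
\max\; -E_0\sum_{t\ge0}\beta^t\,(x_t'Rx_t+u_t'Qu_t+2x_t'Wu_t),
\qquad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1},
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $0<\beta<1$ and $x_0$ given. The shocks $\varepsilon_t$ are i.i.d. with mean zero and finite variance.

For beliefs $(H,\tilde A,\tilde B)$, the first-order conditions give a decision rule $F$ and a revised shadow-price matrix $T$:

$$
\begin{aligned}
F(H,\tilde A,\tilde B)&=(2Q-\beta\tilde B'H\tilde B)^{-1}(\beta\tilde B'H\tilde A-2W'),\\
T(H,\tilde A,\tilde B)&=-2R-2WF+\beta\tilde A'H(\tilde A+\tilde BF).
\end{aligned}
\tag{1}
$$

The matrix $H$ need not be symmetric. Write $F_t$ and $T_t$ for the values at $(H_t,A_t,B_t)$. The control and the perceived shadow price are

$$
u_t=F_tx_t+\xi_t,\qquad \lambda_t^*=T_tx_t,
$$

where $\xi_t$ is a possible tremble in carrying out the decision. I treat three cases together.

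- **Case I.** $B$ is estimated and $\xi_t=0$. This is the 2013 recursion.
- **Case II.** $B$ is known, so $B_t=B$, and $\xi_t=0$.
- **Case III.** $B$ is estimated. The $\xi_t$ are i.i.d., independent of the shocks, with mean zero and a finite nonsingular covariance matrix.

In Cases I and III put $G=(A,B)$, $G_t=(A_t,B_t)$ and $z_t=(x_t',u_t')'$. In Case II put $G=A$, $G_t=A_t$ and $z_t=x_t$. Starting from positive definite $S_0$ and $\hat S_0$, recursive least squares is

$$
S_{t+1}=S_t+x_tx_t',\qquad H_{t+1}=H_t+(\lambda_t^*-H_tx_t)\,x_t'S_{t+1}^{-1},
\tag{2}
$$

$$
\hat S_{t+1}=\hat S_t+z_tz_t',\qquad G_{t+1}=G_t+(x_{t+1}-A_tx_t-B_tu_t)\,z_t'\hat S_{t+1}^{-1}.
\tag{3}
$$

This is the algorithm with gain $1/t$, written with sums of squares in place of their averages.

## 4. Learning to optimize in the LQ problem

### Assumptions and statement

**Assumption 1.** $Q$ is symmetric positive definite, and $R-WQ^{-1}W'=D'D$ for some matrix $D$. With $\hat A=\sqrt\beta\,(A-BQ^{-1}W')$, the pair $(\hat A,\sqrt\beta B)$ is stabilizable and the pair $(\hat A,D)$ is detectable.

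The following textbook result defines what the agent is trying to learn. See Kwakernaak and Sivan (1972, ch. 6) and Anderson, Hansen, McGrattan and Sargent (1996).

**Theorem 1 (classical).** *Under Assumption 1, the equation*

$$
P=R+\beta A'PA-(\beta A'PB+W)(Q+\beta B'PB)^{-1}(\beta B'PA+W')
$$

*has a unique symmetric positive semidefinite solution. The optimal rule is $u_t=\bar Fx_t$, where $\bar F=-(Q+\beta B'PB)^{-1}(\beta B'PA+W')$.*

Set $\bar H=-2P$ and $\Omega=A+B\bar F$. Substitution in (1) gives $F(\bar H,A,B)=\bar F$ and $T(\bar H,A,B)=\bar H$.

Let $\bar x_t,\bar u_t,\bar z_t$ be the paths generated by $\bar u_t=\bar F\bar x_t+\xi_t$, with the same initial state, shocks and trembles as the learner.

**Assumption 2.**

1. All eigenvalues of $\Omega$ lie strictly inside the unit circle, apart from one eigenvalue $1$ if the state includes a constant. In that event the first coordinate of $x_t$ is $1$, the first row of $A$ is $(1,0,\dots,0)$, and the first rows of $B$ and $C$ are zero.
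2. The matrix $M=\lim_t E\,\bar x_t\bar x_t'$ is nonsingular.

By the first condition, the powers of $\Omega$ are bounded, while $\Omega^kB$ and $\Omega^kC$ decay geometrically. So $\bar z_t$ is the sum of a constant, a square-integrable stationary moving average of i.i.d. variables, and a geometrically vanishing term. The ergodic theorem gives, almost surely,

$$
\frac1t\sum_{s<t}\bar x_s\bar x_s'\to M,\qquad
\frac1t\sum_{s<t}\bar z_s\bar z_s'\to \hat M:=\lim_t E\,\bar z_t\bar z_t'.
\tag{4}
$$

In Case II, $\hat M=M$. In Case III, $\bar z_t$ is an invertible linear function of $(\bar x_t,\xi_t)$, whose limiting moment matrix is $\operatorname{diag}(M,E\xi_t\xi_t')$. Thus $\hat M$ is nonsingular in both cases. In Case I it is singular.

Let $|\cdot|$ be the Euclidean norm on vectors and the Frobenius norm on matrices. For $n\times n$ matrices define

$$
L(X)=\beta\,\Omega'X\Omega,\qquad \|X\|=\sup_{k\ge0}\big|(\Omega')^kX\Omega^k\big|.
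$$

Since the powers of $\Omega$ are bounded, $\|\cdot\|$ is a norm. By its definition,

$$
\|L(X)\|\le\beta\|X\|.
\tag{5}
$$

**The projection facility.** Write $\Delta_t=H_t-\bar H$ and $\Gamma_t=G_t-G$, and fix $\alpha\in(0,1)$. A facility of radius $r$ works as follows.

- If (2) produces $\|\Delta_{t+1}\|>r$, then $H_{t+1}$ is reset so that $\|\Delta_{t+1}\|\le\alpha r$.
- If (3) produces $|\Gamma_{t+1}|>r^2$, then $G_{t+1}$ is reset so that $|\Gamma_{t+1}|\le\alpha r^2$.

The new values may be any measurable function of the history. The moment matrices are never reset.

**Theorem 2.** *Under Assumptions 1 and 2 there are constants $r_0>0$ and $c$ with the following property. Use any facility of radius $r\le r_0$, and any initial beliefs with $\|\Delta_0\|\le r$ and $|\Gamma_0|\le r^2$. Then, almost surely:*

*(a) In all three cases, $H_t$ is reset finitely often and*

$$
\limsup_t\|H_t-\bar H\|\le c\,\limsup_t|(A_t,B_t)-(A,B)|.
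$$

*(b) In Cases II and III, the facility acts finitely often and*

$$
(H_t,A_t,B_t)\to(\bar H,A,B),\qquad F_t\to\bar F.
$$

Throughout the proof, $r\le1$ is small. The symbol $O(a)$ means a quantity whose norm is at most a constant times $a$. These constants depend only on the model, and not on $r$, the dates, the initial conditions or the sample path.

### Step 1: The $T$-map contracts to first order

**Lemma 1.** *$F_t-\bar F=O(r)$ and $T_t-\bar H=L(\Delta_t)+O(r\|\Delta_t\|+|\Gamma_t|)$.*

*Proof.* The matrix $J=2Q-\beta B'\bar HB$ is symmetric positive definite. Hence $F$ and $T$ are well defined and Lipschitz near $(\bar H,A,B)$. This gives the first claim. It also lets us replace $(A_t,B_t)$ by $(A,B)$ in $T_t$ at a cost of $O(|\Gamma_t|)$.

Let $F=F(\bar H+\Delta,A,B)$, with $\|\Delta\|\le r$. The first line of (1) gives

$$
\bar F'J=\beta A'\bar HB-2W,\qquad J(F-\bar F)=\beta B'\Delta(A+BF).
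$$

The second line then gives

$$
\begin{aligned}
T(\bar H+\Delta,A,B)-\bar H
&=\beta A'\Delta(A+BF)+\bar F'J(F-\bar F)\\
&=\beta\,\Omega'\Delta(A+BF).
\end{aligned}
$$

Finally, $A+BF=\Omega+O(r)$. ∎

### Step 2: The sample moments are nearly correct

Define

$$
U_t=S_t-tM,\qquad \hat U_t=\hat S_t-t\hat M,\qquad N_t=\sum_{s<t}C\varepsilon_{s+1}z_s'.
$$

**Lemma 2.** *Almost surely, $N_t/t\to0$, and there is a date $t_0\ge1$ such that for all $t\ge t_0$*

$$
U_t=O(rt),\qquad \hat U_t=O(rt),\qquad S_t^{-1}=O(1/t),\qquad \sum_{s<t}|x_s|^2=O(t).
$$

*In Cases II and III, also $\hat S_t^{-1}=O(1/t)$ for $t\ge t_0$.*

*Proof.* For a sequence $y$, put $[y]_t=(\sum_{s<t}|y_s|^2)^{1/2}$. Subtracting the two laws of motion gives

$$
x_s-\bar x_s=\sum_{j<s}\Omega^{s-1-j}B\,(F_j-\bar F)x_j .
$$

Since $\sum_k|\Omega^kB|<\infty$, Lemma 1 and the triangle inequality yield $[x-\bar x]_t=O(r[x]_t)$. Also $[x]_t\le[\bar x]_t+[x-\bar x]_t$, so for small $r$ we have $[x-\bar x]_t=O(r[\bar x]_t)$. Because $u_s-\bar u_s=(F_s-\bar F)x_s+\bar F(x_s-\bar x_s)$, it follows that

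$$
[z-\bar z]_t=O(r[\bar z]_t)\quad\text{for all $t$, on every path.}
\tag{6}
$$

By Cauchy–Schwarz, $\sum_{s<t}(z_sz_s'-\bar z_s\bar z_s')=O(r[\bar z]_t^2)$. The corresponding sum for $x$ is a block of this matrix. Together with (4), this gives the bounds on $U_t$ and $\hat U_t$. For small $r$ the remaining bounds follow, since $M$ is nonsingular, as is $\hat M$ in Cases II and III.

By (6), $E[z]_t^2$ grows at most linearly in $t$. Grouping terms in dyadic blocks shows that $\sum_sE|z_s|^2/(s+1)^2<\infty$. The martingale $\sum_{s<t}C\varepsilon_{s+1}z_s'/(s+1)$ is therefore bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $N_t/t\to0$. ∎

Fix a path on which Lemma 2 holds. The rest of the proof is deterministic.

### Step 3: Summing the recursions

In the next lemma, an error at date $\tau$ is measured after any reset at $\tau$. An error at date $t$ is measured before any reset at $t$.

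**Lemma 3.** *There is a constant $K$, depending only on the model, such that the following hold for $t_0\le\tau<t$.*

*(i) Suppose $H$ is not reset strictly between $\tau$ and $t$. Put $d=\max_{\tau\le s\le t}\|\Delta_s\|$ and $g=\max_{\tau\le s<t}|\Gamma_s|$. Then*

$$
\|\Delta_t\|\le\frac\tau t\|\Delta_\tau\|+\Big(1-\frac\tau t\Big)\beta d+K(rd+g).
\tag{7}
$$

*(ii) In Cases II and III, suppose $G$ is not reset strictly between $\tau$ and $t$. Then*

$$
|\Gamma_t|\le(1+Kr)\frac\tau t|\Gamma_\tau|+K\,\frac{|N_t|+|N_\tau|}{t}.
\tag{8}
$$

*Proof.* (i) All sums run over $\tau\le s<t$. Equation (2) says that

$$
\Delta_{s+1}S_{s+1}-\Delta_sS_s=(T_s-\bar H)x_sx_s'.
$$

Summing, and applying Lemmas 1 and 2, gives

$$
\Delta_tS_t-\Delta_\tau S_\tau=\sum L(\Delta_s)\,x_sx_s'+O\big(t(rd+g)\big).
\tag{9}
$$

Write $x_sx_s'=M+U_{s+1}-U_s$ and sum by parts:

$$
\sum L(\Delta_s)(U_{s+1}-U_s)=L(\Delta_t)U_t-L(\Delta_\tau)U_\tau-\sum L(\Delta_{s+1}-\Delta_s)\,U_{s+1}.
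\tag{10}
$$

The two boundary terms are $O(rtd)$. For the last sum, (2) gives

$$
\Delta_{s+1}-\Delta_s=(T_s-H_s)x_sx_s'S_{s+1}^{-1}=O\Big(\frac{(d+g)|x_s|^2}{s+1}\Big),
$$

while $U_{s+1}=O(r(s+1))$. Hence (10) is $O(rt(d+g))$.

On the left of (9), replacing $S_t$ by $tM$ and $S_\tau$ by $\tau M$ costs $O(rtd)$. Multiplying on the right by $M^{-1}$ now gives

$$
t\Delta_t=\tau\Delta_\tau+\sum L(\Delta_s)+O\big(t(rd+g)\big).
$$

Divide by $t$ and apply (5).

(ii) Equation (3) says that $\Gamma_{s+1}\hat S_{s+1}-\Gamma_s\hat S_s=C\varepsilon_{s+1}z_s'$. Therefore

$$
\Gamma_t=\Gamma_\tau\hat S_\tau\hat S_t^{-1}+(N_t-N_\tau)\hat S_t^{-1}.
$$

By Lemma 2, $\hat S_t^{-1}=O(1/t)$ and

$$
\hat S_\tau\hat S_t^{-1}=\frac\tau tI+\Big(\hat U_\tau-\frac\tau t\hat U_t\Big)\hat S_t^{-1}=\frac\tau t\big(I+O(r)\big).
$$

This gives (8). ∎

### Step 4: Proof of Theorem 2

Choose $r_0$ small enough for the three lemmas, and so that

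$$
\max(\alpha,\beta)+2Kr_0<1.
\tag{11}
$$

(a) Suppose $H$ has consecutive resets at dates $t_0\le\tau<t$. In (7) we then have $d=\|\Delta_t\|>r$, $\|\Delta_\tau\|\le\alpha d$ and $g\le r^2\le rd$. So $d\le(\max(\alpha,\beta)+2Kr)\,d$, which contradicts (11). Thus $H$ is reset at most once from $t_0$ onward.

Let $\ell=\limsup_t\|\Delta_t\|$, which is at most $r$. Take $\tau\ge t_0$ beyond all resets of $H$. Letting first $t\to\infty$ and then $\tau\to\infty$ in (7) gives

$$
\ell\le(\beta+Kr)\,\ell+K\limsup_t|\Gamma_t|.
$$

By (11), this proves (a) with $c=2K/(1-\beta)$.

(b) Suppose $G$ is reset infinitely often. At consecutive reset dates $t_0\le\tau<t$, inequality (8) gives

$$
r^2<(1+Kr)\,\alpha r^2+K\Big(\frac{|N_t|}{t}+\frac{|N_\tau|}{\tau}\Big).
$$

The last term vanishes as $\tau\to\infty$, while $(1+Kr)\alpha<1$ by (11). This is a contradiction.

Now fix $\tau\ge t_0$ beyond all resets and let $t\to\infty$ in (8). This gives $\Gamma_t\to0$. Part (a) gives $H_t\to\bar H$, and continuity gives $F_t\to\bar F$. ∎

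### Remarks

- **Timing.** Equation (3) follows the verbal description in the 2013 presentation. The system displayed there delays the transition data by one more period. That replaces $\hat S_t$ and $N_t$ by $\hat S_{t-1}$ and $N_{t-1}$ in Lemma 3(ii). These satisfy the same bounds, so the proof is unchanged.

- **Joint resets.** Part (b) also holds if both estimates are reset whenever either escapes. Step 4 shows that after a sufficiently late reset, neither estimate can cause the next one.

- **E-stability.** By Lemma 1, the Jacobian of $T(H,A,B)-H$ at $\bar H$ is $L-I$. By (5), its eigenvalues have real parts at most $\beta-1$. The local stability of Evans and McGough's differential equation therefore follows as a by-product.

## 5. Examples: learning without identification

Both examples belong to Case I and satisfy Assumptions 1 and 2. They show that part (b) does not extend to that case. Delaying the transition data by one period does not affect either conclusion.

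### Example 1: The agent never finds the optimal rule

Take $n=1$, $m=2$, shocks with unit variance, and

$$
A=\tfrac12,\qquad B=(1,0),\qquad C=R=1,\qquad Q=I,\qquad W=0.
$$

Then $P\ge1$ and $\Omega=1/(2+2\beta P)$, and $\bar F$ is a nonzero multiple of $(1,0)'$.

Let $\hat S_0=\sigma I$ with $\sigma>0$. Choose initial beliefs as close to the truth as desired, with $B_0=(b_1,b_2)$ and $b_2\ne0$. Let the facility return $G_t$ to $G_0$ when it acts. Put $v=(0,-b_2,b_1)'$. I claim that

$$
G_tv=0\quad\text{and}\quad \hat S_tv=\sigma v\qquad\text{for all }t.
$$

Both statements hold at $t=0$. By (1), $2F_t=\beta B_t'H_t(A_t+B_tF_t)$, so $F_t$ is a scalar multiple of $B_t'$. Hence $G_tv=0$ implies $z_t'v=0$. Then $\hat S_{t+1}v=\sigma v$ and $z_t'\hat S_{t+1}^{-1}v=0$, so (3) gives $G_{t+1}v=0$. A reset preserves this property, and the claim follows by induction.

Thus $B_t'$ and $F_t$ stay on the line spanned by $B_0'$. That line contains neither $B'$ nor $\bar F$. On every path, $B_t\not\to B$ and $F_t\not\to\bar F$.

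### Example 2: A different facility does not help

Take $n=m=1$, $A=R=W=0$, $B=C=Q=1$ and $x_0=1$. Let $\varepsilon_t=\pm1$ with equal probability. Then $\bar H=0$, $\Omega=0$ and $M=1$.

Consider any facility that is inactive while all three estimates are within some $\delta>0$ of their true values. Start from

$$
H_0=A_0=0,\qquad 0<|B_0-1|<\delta,\qquad \hat S_0=\sigma I,\quad\sigma>\delta^{-2}.
$$

Until the facility acts, (1)–(3) give

$$
u_t=0,\qquad H_t=0,\qquad B_t=B_0,\qquad A_t=\frac{Y_1+\dots+Y_t}{\sigma+t},
$$

where $Y_k=\varepsilon_{k-1}\varepsilon_k$ and $\varepsilon_0:=1$. The $Y_k$ are independent random signs, so the Hájek–Rényi (1955) inequality gives

$$
\Pr\Big(\sup_{t\ge1}\frac{|Y_1+\dots+Y_t|}{\sigma+t}\ge\delta\Big)\le\frac1{\delta^2}\sum_{k\ge1}\frac1{(\sigma+k)^2}\le\frac1{\sigma\delta^2}<1.
$$

With positive probability the facility never acts, and $B_t=B_0\ne B$ forever.

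## 6. Conclusions

- Under Assumptions 1 and 2, with a facility that keeps beliefs near the truth, SP learning converges almost surely if $B$ is known or the control has nondegenerate i.i.d. trembles.

- The proof consists of one matrix identity, a comparison with the optimal path, and one summation by parts. The shocks need only two moments.

- When $B$ is estimated without trembles, unconditional convergence is false. Theorem 2(a) shows that inconsistency of the transition estimates is the only obstacle.

- Like the original result, this one is local. I do not address convergence without a facility, or which problems in Case I generate enough variation to identify $B$ unaided.
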